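# The Limits of List Factoring in Relative Worst Order Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ehmsen, Kohrt, and Larsen proved a list factoring lemma for relative worst order analysis under two hypotheses, the pairwise property and the worst order projection property, and asked whether either implies the other. We show that neither does, and we determine, up to a constant factor, the price of removing the second. For deterministic algorithms without paid transpositions, the pairwise property alone transfers upper bounds from lists of length two to lists of length $\ell$, losing a factor of $O(\sqrt{\log \ell})$. This is best possible. We construct two such algorithms, with item-dependent rules, whose worst order costs agree up to an additive constant on every two-item sublist, but differ by a factor of $\Omega(\sqrt{\log \ell})$ on the whole list. We also show that the proposed extension of the lemma to randomized algorithms fails on three items.

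## 1 Introduction

List factoring is the standard method for analyzing algorithms for the static list accessing problem [13,4]. One studies an algorithm on two items and adds up the results over all pairs. In competitive analysis, this requires the *pairwise property*, which says that two items behave in a long list as they would on their own.

Relative worst order analysis [5,6] compares algorithms on their respective worst permutations of an input. Here, factoring meets a new obstacle: the worst orderings of the individual pairs may not fit together. Ehmsen, Kohrt, and Larsen [9] proved a factoring lemma under the assumption that they do, called the *worst order projection property*. They verified it separately for Move-To-Front, Time-Stamp, and Frequency-Count, and concluded that these algorithms are equally good. They left open whether either of the two properties follows from the other. The later survey [7] also presents the technique with both hypotheses.

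We determine how far their lemma can be improved. The first three results below concern deterministic algorithms without paid transpositions, on lists of length $\ell$.

- The two properties are independent (Theorem 1).
- The pairwise property alone gives a factoring lemma with a loss of $O(\sqrt{\log \ell})$ (Theorem 2 and Corollary 1).
- A loss of $\Omega(\sqrt{\log \ell})$ is unavoidable, even if each item is simply moved to the front according to its own periodic schedule (Theorem 3).
- It is remarked in [9] that the technique applies to randomized algorithms whose deterministic executions all have both properties. We give a counterexample (Theorem 4).

We know of no earlier bounds on the loss. An easy argument gives an upper bound of $\ell/2$.

List factoring goes back to Bentley and McGeoch [3] and was developed in, among others, [11,1]. Its limits in competitive analysis were found by Ambühl, Gärtner, and von Stengel [2]. They characterized the algorithms with the pairwise property and proved that random mixtures of them are at best $1.6$-competitive in the partial cost model. Our upper bound uses one of their structural theorems.

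Both of our bounds reduce to problems about aligning words. The order of magnitude in Lemma 4 is familiar from longest common subsequences of random words [12]. The lower bound uses a weighted version of the periodic words of Bukh and Ma [8]. Its analysis borrows the idea of accumulating variance over nested scales from Guruswami, Haeupler, and Shahrasbi [10].

## 2 List Accessing

An online algorithm starts with a list $\mathcal L=(a_1,\dots,a_\ell)$ and serves a sequence $I$ of requests to its items. A request to the item in position $j$ costs $j$ in the *full cost model* and $j-1$ in the *partial cost model*. The item may then be moved forward for free. No algorithm in this paper uses paid transpositions, and all are deterministic until Section 6.2.

We write $A(I)$ and $A^\star(I)$ for the full and partial cost of $A$. An algorithm is *cost independent* if it acts identically in the two models, as all the algorithms we construct do. A request to $x$ *pays* $y$ if $y$ is in front of $x$ when the request arrives. Thus, $A^\star(I)$ is the number of payments.

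The algorithm MTF moves every requested item to the front. More generally, a *block algorithm* has a *schedule* for each item, which is an infinite sequence of positive integers. The requests to the item are cut into consecutive *blocks* of these lengths. The item is moved to the front on the last request of each block, and no other moves are made. These algorithms are executions of Randomized-Move-To-Front with a separate coin sequence for each item.

The *span* of a block is the part of the request sequence after the item's previous block, up to and including the block's last request. The span of a first block starts at the beginning of the sequence. If a request in a block of $x$ pays $y$, then $y$ is moved to the front during the span of that block. The only exception is the first block of $x$ when $y$ starts in front of $x$.

## 3 Relative Worst Order Analysis

Let $A_W(I)$ be the maximum of $A(\sigma(I))$ over all permutations $\sigma$, and define $A^\star_W(I)$ similarly. A maximizing permutation is a *worst ordering*. Upper bounds on $A$ relative to $B$ are expressed by
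$$c_u(A,B)=\inf\{c \mid \exists \beta\ \forall I:\ A_W(I)\le c\,B_W(I)+\beta\}.$$
If $|A_W(I)-B_W(I)|$ is bounded, the measure regards the two algorithms as equally good. Additive constants may depend on the list and the algorithms, but not on $I$.

The *FB ordering* of $I$ for an algorithm always requests the item that is farthest back among those with requests remaining. For MTF, it is a worst ordering, and its projection onto any pair is a worst ordering for that pair [9, Lemmas 2 and 5].

## 4 List Factoring

Let $I_{xy}$ be the subsequence of $I$ consisting of the requests to $x$ and $y$. It is served on the two-item list obtained by deleting all other items from $\mathcal L$.

An algorithm $A$ has the *pairwise property* if, for all $I$, $x$, and $y$, the number of payments between $x$ and $y$ on $I$ is $A^\star(I_{xy})$. Appending one request shows that this is equivalent to $x$ and $y$ having the same relative order after $I$ as they have in the two-item list after $I_{xy}$. All block algorithms have this property.

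An algorithm has the *worst order projection property* if every $I$ has a worst ordering whose projections onto all pairs are worst orderings.

Define the *factored cost*
$$\Phi_A(I)=\sum_{\{x,y\}\subseteq\mathcal L,\ x\ne y}A^\star_W(I_{xy}).$$
The pairwise property gives $A^\star_W(I)\le\Phi_A(I)$, and the two properties together give equality. This yields the factoring lemma of [9]: if $A$ and $B$ have both properties, then
$$A^\star_W(I_{xy})\le c\,B^\star_W(I_{xy})+\beta\quad\text{for all } I,x,y \tag{1}$$
implies $A^\star_W(I)\le c\,B^\star_W(I)+\binom\ell2\beta$ for all $I$.

Orderings of pairs that share an item can always be combined.

**Lemma 1.** *Fix an item $x$ and, for each $y\neq x$, an ordering of $I_{xy}$. Some ordering of $I$ has all of these as projections. In particular, if $A$ has the pairwise property, then $\sum_{y\ne x}A^\star_W(I_{xy})\le A^\star_W(I)$.*

*Proof.* Write down the requests to $x$, and insert the requests to each $y$ in the prescribed gaps. □

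Summing over $x$ gives the easy bound $\Phi_A(I)\le\frac\ell2A^\star_W(I)$. We now separate the two properties, assuming $\ell\ge3$.

**Lemma 2.** *The block algorithm in which every item has the schedule $2,1,3,2,1,3,\dots$ does not have the worst order projection property.*

*Proof.* Let the list begin with $a,b,c$, and let $I$ have six requests to $a$, three to $b$, and two to $c$. Then $b$ is moved twice and $c$ once.

For the pair $a,b$, at most two blocks of $a$ pay $b$. The cost is therefore at most $5+3$, which is attained by $bbaaabaaa$. Equality requires the first block of $a$ to pay in full, so the second $b$ precedes the first $a$.

For the pair $a,c$, the cost is at most $3+2$, attained by $aaaccaaa$. Equality requires the third block of $a$ to pay, so the third $a$ precedes the second $c$.

For the pair $b,c$, the cost is at most $2+2$, attained by $ccbbb$. Equality requires the second $c$ to precede the first $b$.

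These requirements form a cycle. □

**Lemma 3.** *Let $D$ act as MTF, except that it does not move $a_3$ on the third request if the input begins with $\langle a_1,a_2,a_3\rangle$. On two-item lists, $D$ is MTF. Then $D$ has the worst order projection property, but not the pairwise property.*

*Proof.* After the exceptional prefix, $a_2$ is in front of $a_3$, contrary to what happens on their two-item list.

The prefix has partial cost $3$, and it leaves the initial list with $a_1$ and $a_2$ exchanged. Following it by $J$ thus gives a total cost of at most $4+\mathrm{MTF}^\star(J)$. In comparison, $\langle a_3,a_2,a_1\rangle$ followed by $J$ costs $6+\mathrm{MTF}^\star(J)$. Hence, no worst ordering for $D$ has the exceptional prefix. On all other orderings, including the FB ordering for MTF, the two algorithms agree. That ordering is therefore worst for $D$, as are its projections. □

**Theorem 1.** *On lists of length at least three, neither the pairwise property nor the worst order projection property implies the other.* □

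The worst order projection property alone gives no useful factoring lemma. Consider the algorithm that moves the requested item to the front only when it is in position two. On two items, this is MTF. On longer lists, its cost is that of MTF on the pair $a_1,a_2$ plus a term independent of the ordering. So the FB ordering for MTF witnesses the worst order projection property. Yet on repeated requests to $a_\ell$, its full cost is asymptotically $\ell$ times that of MTF, the largest possible ratio.

## 5 Worst Orderings

The pairwise property alone is much more useful. In this section, $A$ is any algorithm with that property, and
$$q=\left\lceil\sqrt{1+\log_2\ell}\,\right\rceil .$$
We construct an ordering that realizes an $\Omega(1/q)$ fraction of the factored cost. The following lemma lets many items share one timetable.

**Lemma 4.** *Consider an alphabet of at most $q^2$ letters, with a positive integer $\nu_s$ for each letter $s$. There is a random word $w$, with $\nu_s$ occurrences of each $s$, that has the following property. For every word $u$ with at most $\nu_s$ occurrences of each $s$, one can choose a random common subsequence of $u$ and $w$ that includes each position of $u$ with probability at least $1/(7q)$.*

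*Proof.* Give each occurrence of $s$ the *load* $1/\nu_s$. Color the letters of the alphabet independently and uniformly with $1,\dots,q$. For each color $j$, place copies of every letter $s$ of that color at the points $1/\nu_s,2/\nu_s,\dots,1$. Read them from left to right, breaking ties arbitrarily, to obtain $w_j$. Let $w=w_1\cdots w_q$.

Every word of load at most one whose letters have color $j$ is a subsequence of $w_j$. Indeed, start at $0$ and match each letter to its first copy strictly to the right of the current point. Each step advances by at most the load of the letter.

The word $u$ has load at most $q^2$. Write $u=u_1\cdots u_q$, where a position belongs to $u_j$ if the load preceding it lies in $[(j-1)q,jq)$. Then $u_j$ has load at most $q+1$. Delete from $u_j$ all letters not of color $j$, and let $\Lambda_j$ be the remaining load. Cut the remainder greedily into consecutive parts of load at most one. Any two adjacent parts have total load above one, so there are at most $2\Lambda_j+1$ parts. Keep one of them, chosen uniformly. The parts kept for $j=1,\dots,q$ form a subsequence of $w$.

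A given position of $u_j$ has color $j$ with probability $1/q$. Conditioned on this, the occurrences of its own letter contribute at most $1$ to $\Lambda_j$. The other letters contribute at most $(q+1)/q\le2$ in expectation. By Jensen's inequality, the position is then kept with probability at least $1/(2\cdot3+1)$. □

A *state* $x^i$ is an item $x$ together with a number $i\ge0$ of requests to it. For $x\ne y$, write $x^i\preceq y^j$ if $y$ is in front of $x$ after at least one interleaving of $i$ requests to $x$ and $j$ requests to $y$. Write $x^i\sim y^j$ if the relation holds in both directions, and $x^i\prec y^j$ if it holds only in the first. We use two facts.

- **Transitivity.** On states of three distinct items, $\preceq$ is transitive. This follows from Lemma 1, applied to the middle item.
- **Monotonicity.** If $y$ is in front of $x$, it remains so after further requests to $y$. In particular, $x^i\preceq y^j$ implies $x^i\preceq y^{j'}$ for $j'\ge j$.

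We also need the following result. In [2], algorithms in which the relative order of two items depends only on the requests to those items are called projective, and the relation $\sim$ is called agility.

**Lemma 5** ([2, Theorem 10 of the arXiv version])**.** *There is a function $F$ on states, with $F(x^i)\le i$, such that the following holds. Call request number $F(x^i)$ to $x$ the critical request of $x^i$. Let $Q$ be a set of states involving at least three items, in which any two states of different items are related by $\sim$. Then one of the following holds throughout $Q$:*

*(a) of two items whose current states are in $Q$, the one with the later critical request is in front;*

*(b) of two such items, the one with the earlier critical request is in front.*

Now fix $I$ and a partition of the items into a set $X$ of *payers* and a set $Y$ of *blockers*. Let $f_y$ be the number of requests to an item $y$, and let $\hat y=y^{f_y}$ be its final state. By transitivity, the relation $\sim$ on final states divides $Y$ into *classes*, which are linearly ordered by $\prec$.

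In each class $C$, we will choose a *reference* item $z_C$. Let $Q_C$ consist of $\hat z_C$ and all states of other items that are related to it by $\sim$. By transitivity, any two states of different items in $Q_C$ are related by $\sim$. Call $C$ *live* if $Q_C$ involves at least three items and alternative (a) holds.

**Lemma 6.** *The references can be chosen so that the following hold for every class $C$.*

1. *If $y\in C\setminus\{z_C\}$, $j\le f_y$, and $\hat z_C\preceq y^j$, then $y^j\in Q_C$.*
2. *If $C$ is live, $y\in C\setminus\{z_C\}$, $y^j\in Q_C$, and $j\le j'\le f_y$, then $y^{j'}\in Q_C$ and $F(y^{j'})\ge F(y^j)$.*
3. *If $x\in X$, $x^i\in Q_C$, $x^{i'}\in Q_{C'}$, and $\hat z_C\prec\hat z_{C'}$, then $i<i'$.*

*Proof.* Call $y\in C$ exceptional if $\hat z\prec y^j$ for some $j\le f_y$ and some $z\in C\setminus\{y\}$. By transitivity, this then holds for every such $z$. Suppose two items $y,z$ are exceptional, with $\hat z\prec y^j$ and $\hat y\prec z^{j'}$. By symmetry, assume $z^{j'}\preceq y^j$. Monotonicity gives $z^{j'}\preceq\hat y$, a contradiction. So there is at most one exceptional item. Choose it as the reference if it exists, and choose arbitrarily otherwise. This proves part 1.

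In part 2, $y^{j'}\in Q_C$ follows from monotonicity and part 1. If $F(y^{j'})<F(y^j)$, place all requests to $z_C$ between these two critical requests. By (a), $y$ is in front of $z_C$ after its $j$th request and behind it after its $j'$th. This contradicts monotonicity.

In part 3, transitivity gives $x^i\prec\hat z_{C'}$. Since $\hat z_{C'}\preceq x^{i'}$, monotonicity rules out $i\ge i'$. □

Fix a worst ordering of each $I_{xy}$. A *charge* is a triple $(x,i,y)$, with $x\in X$ and $y\in Y$, such that request $i+1$ to $x$ pays $y$ in that ordering. By monotonicity, every charge satisfies $x^i\preceq\hat y$. Call the charge *live* if $x^i\sim\hat y$ and $y$ is a member of a live class other than its reference.

**Lemma 7.** *There are at most $14q\,A^\star_W(I)$ live charges.*

*Proof.* Consider a live class $C$ with at least two members.

For $y\in C\setminus\{z_C\}$, the *segments* of $y$ are the integer intervals $[F(y^j),j]$ with $y^j\in Q_C$ and $j\le f_y$. Let $n_y\ge1$ be the largest number of pairwise disjoint segments. For $x\in X$, the *windows* of $x$ are the intervals $[F(x^i),i]$ with $x^i\in Q_C$ and $i<f_x$. Let $g_x(n)$ be the largest number of windows that can be met by a set of at most $n$ integers.

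We first bound the number of charges. Let $(x,i,y)$ be live, with $y\in C$, and let $y^j$ be the state of $y$ at the time of the payment. Then $\hat z_C\sim x^i\preceq y^j$, so both states are in $Q_C$ by Lemma 6(1). By (a), all requests in the segment $[F(y^j),j]$ lie between requests $F(x^i)$ and $i+1$ to $x$. For fixed $x$ and $y$, charges with disjoint windows therefore yield disjoint segments. A finite family of intervals with no $n+1$ pairwise disjoint members can be met by $n$ points. Hence, the pair $x,y$ has at most $g_x(n_y)$ live charges.

Sort $C\setminus\{z_C\}$ as $y_1,\dots,y_h$ by non-increasing $n_y$. For $0\le s\le\lfloor\log_2h\rfloor$, put
$$\nu_s=n_{y_{2^s}},\qquad G_s=\{y_p\mid 2^{s-1}<p\le2^s\}.$$
The groups $G_s$ are disjoint, and each member of $G_s$ has $\nu_s$ disjoint segments, which we fix. Grouping the indices $p$ into the ranges $[2^s,2^{s+1})$, we see that the number of live charges for $C$ is at most
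$$\sum_{x}\sum_s2^sg_x(\nu_s)\le2\sum_x\sum_s|G_s|\,g_x(\nu_s). \tag{2}$$

Next, we give a sufficient condition for a payment. Suppose that, in some ordering, an entire segment of $y$ lies between requests $t$ and $t+1$ to $x$. If $t$ belongs to the window $[F(x^i),i]$, then request $i+1$ to $x$ pays $y$. Indeed, by Lemma 6(2), the state of $y$ at that time is in $Q_C$, and its critical request comes after request $t$ to $x$.

For each $x$ and $s$, choose a set $T_{xs}$ of at most $\nu_s$ integers meeting $g_x(\nu_s)$ windows. By moving points to the right, we may assume that each is the right endpoint of a window. List the pairs $(t,s)$ with $t\in T_{xs}$ by non-decreasing $t$, and let $u_x$ be the word formed by their second components. There are at most $q^2$ letters. Draw one word $w$ by Lemma 4, and choose a common subsequence of $w$ and each $u_x$ as in that lemma.

Turn $w$ into requests as follows. At each occurrence of $s$, request every $y\in G_s$ until it has completed its next fixed segment. Insert requests to each payer $x$ between these groups of requests, so that exactly $t$ requests to $x$ precede an occurrence matched to $(t,s)$. This is possible because the prescribed values of $t$ are non-decreasing, and different payers do not constrain each other.

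Do this for all the classes under consideration, in increasing order. By Lemma 6(3), the prescribed values of $t$ also increase from one class to the next. Appending all unused requests gives a random ordering of $I$.

Each window met by $T_{xs}$ produces a payment to every member of $G_s$ with probability at least $1/(7q)$. These payments are all distinct. By (2), the expected cost is at least $1/(14q)$ times the number of live charges. □

**Theorem 2.** *Let $A$ be a deterministic algorithm with the pairwise property and no paid transpositions. For every $I$,*
$$A^\star_W(I)\le\Phi_A(I)\le68q\,A^\star_W(I).$$

*Proof.* Only the second inequality remains. Under a uniformly random partition into payers and blockers, each payment counted in $\Phi_A(I)$ becomes a charge with probability $1/4$. Fix a partition with at least $\Phi_A(I)/4$ charges. Those that are not live are of two kinds.

In the first kind, either $x^i\prec\hat y$, or $x^i\sim\hat y$ and $y$ is a non-reference member of a class $C$ that is not live. In the latter case, $Q_C$ contains $x^i$, $\hat y$, and $\hat z_C$, so alternative (b) holds. In either case, request $i+1$ to $x$ pays $y$ in any ordering that puts all requests to blockers first. There are at most $A^\star_W(I)$ such charges.

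In the second kind, $x^i\sim\hat y$ and $y$ is a reference. By transitivity, each pair $(x,i)$ occurs in at most one such charge. Let $v$ be a most frequently requested item. The charges with $x=v$ number at most $A^\star_W(I)$ by Lemma 1. The others number at most $|I|-f_v$. This is also at most $A^\star_W(I)$, since each request in the FB ordering costs at least one as long as two items have requests remaining.

With Lemma 7, we obtain $\Phi_A(I)\le4(3+14q)A^\star_W(I)\le68q\,A^\star_W(I)$. □

**Corollary 1.** *Let $A$ and $B$ be deterministic algorithms with the pairwise property and no paid transpositions. If (1) holds with $c\ge0$, then for every $I$,*
$$A^\star_W(I)\le68q\,c\,B^\star_W(I)+\binom\ell2\beta .$$
*If the algorithms are cost independent and $c\ge1$, the same holds in the full cost model.*

*Proof.* We have $A^\star_W(I)\le\Phi_A(I)\le c\,\Phi_B(I)+\binom\ell2\beta$. Apply Theorem 2 to $B$. For the full cost model, add $|I|$ to both costs. □

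## 6 Algorithm Comparisons

We now construct algorithms that are equally good on every pair of items, but not on the whole list.

### 6.1 Deterministic Algorithms

On two items, the worst order cost of a block algorithm essentially depends only on the multisets of block lengths.

**Lemma 8.** *Let $A$ be a block algorithm with blocks of length at most $L$. Let $n_x$ be the number of complete blocks of $x$ in $I$. Let $S_x(n)$ be the total length of the $n$ longest of them, or of all of them if $n>n_x$. Then*
$$\big|A^\star_W(I_{xy})-S_x(n_y)-S_y(n_x)\big|\le4L .$$

*Proof.* Disregard the first block and any incomplete block of each item. Every other block of $x$ that pays $y$ has a move of $y$ in its span. The spans are disjoint, so these blocks contribute at most $S_x(n_y)$. Adding the symmetric bound for $y$ gives the upper bound.

For the lower bound, let $n=\min(n_x,n_y)$, which we may assume is positive. Mark the $n$ longest complete blocks of each item. First issue the requests that precede each item's first marked block. Cut the remaining complete blocks of each item into $n$ pieces, each beginning with a marked block. Issue the pieces of $x$ and $y$ alternately, followed by any incomplete blocks. Each piece ends with a move to the front, so every marked block except possibly the first pays in full. □

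On long lists, the order of the blocks does matter. We arrange the same blocks in many ways, so that no ordering of the other requests is well aligned with most of them.

Fix an integer $m\ge1$, and put
$$k=m^24^m,\qquad R=5m2^m,\qquad t_h=R^{2h-1}\quad(1\le h\le k).$$
Let $p_h$ be the word consisting of $m$ *runs*, where run $r$ has $t_h4^r$ copies of the letter $r$. For a multiple $N$ of $R^{2k}$, let $u_h=p_h^{N/t_h}$. We call the copies of $p_h$ the *periods* of $u_h$. Every $u_h$ has $N4^r$ occurrences of $r$.

An *alignment* of two words is an order-preserving matching between some of their positions. Matched letters need not be equal. Matching $r$ with $s$ has value $2^{-r-s}$, and the value of an alignment is the sum over its matches. The next inequality will bound the value of one period.

**Lemma 9.** *Let $t>0$, let $\tau_1,\dots,\tau_m\ge0$ have sum $\tau$, and let $\pi_1,\dots,\pi_m\ge0$ have sum $1$. Then*
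$$\sum_{r,s}2^{-r-s}\min\big(t4^r,\ \tau_r\pi_s4^s\big)\le3\sqrt{t\tau}.$$

*Proof.* Omit all $r$ with $\tau_r=0$. For $z>0$, define
$$P(z)=\sum_{r:\ z<t4^r/\tau_r}2^{-r}\tau_r,\qquad Q(z)=\sum_{s:\ z<\pi_s4^s}2^{-s}.$$
The left-hand side of the inequality is $\int_0^\infty PQ$. Moreover,
$$\int P^2=t\sum_{r,r'}2^{-r-r'}\min(4^r\tau_{r'},4^{r'}\tau_r)\le t\sum_{r,r'}2^{-|r-r'|}\tau_{\max(r,r')}\le3t\tau,$$
$$\int Q^2=\sum_{s,s'}2^{-s-s'}\min(4^s\pi_s,4^{s'}\pi_{s'})\le\sum_{s,s'}2^{-|s-s'|}\pi_{\min(s,s')}\le3 .$$
The claim follows from the Cauchy–Schwarz inequality. □

**Lemma 10.** *Let $w$ be any word over $\{1,\dots,m\}$ with $N4^s$ occurrences of each $s$. For each $h$, let $V_h$ be the value of some alignment of $u_h$ with $w$. Then $\sum_{h=1}^kV_h\le5kN\sqrt m$.*

*Proof.* Let $T=mN$. Lay out $w$ on $[0,T)$, giving each occurrence of $s$ an interval of length $4^{-s}$. Let $\chi_s$ be the indicator function of the intervals of $s$. For $0\le h\le k$, divide $[0,T)$ into *$h$-cells* of length $R^{2h}$, and let $E_h$ replace a function by its average on each $h$-cell. Put
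$$\delta_h=\sum_s|E_{h-1}\chi_s-E_h\chi_s|.$$
The partitions are nested, so for fixed $s$, the differences $E_{h-1}\chi_s-E_h\chi_s$ are orthogonal in $L^2$. Their squared norms sum to at most $\|\chi_s\|_2^2=N$. By Cauchy–Schwarz,
$$\sum_{h=1}^k\int\delta_h\le\sqrt{kmT}\cdot\sqrt{mN}=2^{-m}kN\sqrt m. \tag{3}$$

Fix $h$ and write $t=t_h$. The word $u_h$ has $T/t$ runs. Since the alignment preserves order, we can cut $[0,T)$ at letter boundaries into consecutive, possibly empty intervals, one per run, so that each run is matched within its own interval.

Call a period *split* if the union of its $m$ intervals is not contained in one $h$-cell. There are at most $T/(Rt)$ split periods. Each has value at most $\sum_rt4^r2^{-r-1}\le t2^m$, so together they contribute at most $2^mT/R$.

Consider any other period. Let $\pi_s$ be the value of $E_h\chi_s$ on its cell, so that $\sum_s\pi_s=1$. Let $J_r$ be the interval of its $r$th run, and let $\tau_r$ be the length of $J_r$. Define
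$$e_{rs}=\Big|\int_{J_r}\chi_s-\tau_r\pi_s\Big|.$$
The function $\chi_s-E_{h-1}\chi_s$ integrates to zero on each $(h-1)$-cell. Removing the complete $(h-1)$-cells from $J_r$ leaves a set of length at most $2t/R$. Also, $\sum_s|\chi_s-E_{h-1}\chi_s|\le2$ everywhere. Hence,
$$\sum_se_{rs}\le\int_{J_r}\delta_h+\frac{4t}R. \tag{4}$$

At most $\min\big(t4^r,\,4^s(\tau_r\pi_s+e_{rs})\big)$ positions of run $r$ are matched with the letter $s$. By Lemma 9, the value of the period is at most
$$3\sqrt{t\tau}+2^m\sum_{r,s}e_{rs},\qquad\text{where }\tau=\sum_r\tau_r .$$
There are $N/t$ periods, and their values of $\tau$ sum to at most $T$. By Cauchy–Schwarz, the terms $3\sqrt{t\tau}$ sum to at most $3\sqrt{NT}=3N\sqrt m$. Using (4) and adding the split periods, we get
$$V_h\le3N\sqrt m+2^m\int\delta_h+\frac{5\cdot2^mT}{R}=3N\sqrt m+2^m\int\delta_h+N .$$
Summing over $h$ and applying (3) completes the proof. □

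**Theorem 3.** *Let $m\ge1$ and $\ell\ge m^28^m$. On a list of length $\ell$, there are block algorithms $A$ and $B$, with periodic, item-dependent schedules, such that*

1. *$|A^\star_W(I_{xy})-B^\star_W(I_{xy})|$ is bounded over all $I$, $x$, and $y$, and*
2. *$c_u(A,B)\ge\sqrt m/13$, in both the full and the partial cost model.*

*Proof.* The list begins with $k$ payers $x_1,\dots,x_k$. They are followed by $k2^{m-s}$ blockers of *type* $s$, for each $s=1,\dots,m$. This accounts for $\ell_0=k2^m=m^28^m$ items. Any further items are placed last. In both algorithms, all items other than payers have blocks of length one.

Let $\lambda=\ell_0^24^m$. A block of *type* $r$ has length $\lambda2^{-r}$. Under $B$, the block types of $x_h$ follow the word $p_h$, repeated forever. Under $A$, those of every payer follow $p_1$, repeated forever.

After every multiple of $t_k\lambda\sum_r2^r$ requests to a payer, it has completed the same multiset of blocks under both algorithms. After any number of requests, the two multisets therefore differ in a bounded number of blocks. Adding or removing one block changes $S_x(n_y)+S_y(n_x)$ by at most $2\lambda$. Part 1 now follows from Lemma 8.

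For part 2, let $N$ be a multiple of $R^{2k}$. Let $I$ have $N4^s$ requests to each blocker of type $s$, and $\lambda N\sum_r2^r$ requests to each payer. Under $B$, the block types of $x_h$ then spell $u_h$. Put $U=k^22^m\lambda N$.

For $A$, go through the payers' common schedule. For each block of type $r$, first request every blocker of type $r$ once, and then let each payer complete the block. Every request in the block pays all those blockers. Thus,
$$A^\star_W(I)\ge k\sum_{r=1}^m N4^r\cdot\lambda2^{-r}\cdot k2^{m-r}=mU .$$

For $B$, consider any ordering of $I$ in the full cost model. The items after the first $\ell_0$ are never requested and stay last. Requests to blockers cost at most $\ell_0^24^mN\le U$ in total. Apart from payments to blockers, each request to a payer costs at most $k$, for a total of at most $k^2\lambda N2^{m+1}=2U$.

It remains to count payments from payers to blockers. For each $s$, let $y_s$ be a blocker of type $s$ that receives the most such payments. We obtain an upper bound by counting only the payments to $y_1,\dots,y_m$, giving weight $k2^{m-s}$ to a payment to $y_s$. Let $w$ be the word formed by the requests to these $m$ items, with $s$ standing for $y_s$.

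The payers start in front of the blockers, so a block can pay $y_s$ only if its span contains a request to $y_s$. If the span of a block contains letters of $w$, match the block to one with the smallest value $s$. If the block has type $r$, its weighted payments total at most
$$\lambda2^{-r}\sum_{s'\ge s}k2^{m-s'}\le2k2^m\lambda\cdot2^{-r-s}.$$
The spans of the blocks of $x_h$ are disjoint and appear in order. The matches therefore form an alignment of $u_h$ with $w$. By Lemma 10, the weighted payments of all payers total at most
$$2k2^m\lambda\cdot5kN\sqrt m=10\sqrt m\,U .$$

Altogether, $B^\star_W(I)\le B_W(I)\le13\sqrt m\,U$, while $A_W(I)\ge A^\star_W(I)\ge mU$. Since $U$ grows without bound with $N$, part 2 follows. □

The algorithms in Theorem 3 satisfy (1) with $c=1$. Taking the largest admissible $m$ and combining with Corollary 1, we obtain the following.

**Corollary 2.** *For deterministic algorithms with the pairwise property and no paid transpositions, the optimal multiplicative loss in the factoring lemma on lists of length $\ell$ is $\Theta(\sqrt{\log\ell})$.* □

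### 6.2 Randomized Algorithms

For a randomized algorithm, a worst ordering is one that maximizes the expected cost. According to [9, Section 4], list factoring applies if every deterministic execution has both properties. The difficulty is that different executions can have different worst orderings. Our counterexample is based on Condorcet's voting paradox. The comparison of BIT and Randomized-Move-To-Front in [9] does not use factoring and is unaffected.

For a priority order $\pi$ on the items, let $\mathrm{FC}_\pi$ keep the list sorted by non-increasing request counts. Ties between positive counts are broken by $\pi$, and unrequested items keep their initial order.

**Lemma 11.** *$\mathrm{FC}_\pi$ has the pairwise property and the worst order projection property.*

*Proof.* The list is sorted by keys, with the largest in front, where the key $\kappa_x(i)$ of $x$ increases with its request count $i$ and all keys are distinct. This gives the pairwise property.

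Request $i+1$ to $x$ can pay $y$ only if $\kappa_x(i)<\kappa_y(f_y)$. In the FB ordering, it pays whenever this holds. Indeed, if $y$ has requests remaining, it is in front of $x$ by the FB rule, and otherwise its key is $\kappa_y(f_y)$. So the FB ordering is worst for all pairs at once. □

**Theorem 4.** *On a list of three items, there are randomized algorithms $A$ and $B$, all of whose executions have both properties and use no paid transpositions, such that (1) holds with $c=1$, but $c_u(A,B)\ge15/14$ in the partial cost model.*

*Proof.* Both algorithms run $\mathrm{FC}_\pi$ for a random $\pi$. Algorithm $A$ chooses $abc$ with probability $2/3$ and $cba$ otherwise. Algorithm $B$ chooses uniformly among $abc$, $bca$, and $cab$. In both, each pair has a *favored* item, which has priority with probability $2/3$.

Consider a pair $x,y$, and let $d$ be the count of $x$ minus the count of $y$. Suppose first that $x$ has priority. Then, after the first request to the pair, $x$ is in front exactly when $d\ge0$. Steps between $d=0$ and $d=-1$ always pay. Any other step pays exactly when it decreases $|d+\frac12|$. If there are $j$ steps of the former kind, the cost is therefore
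$$j+\tfrac12\big(f_x+f_y-j-|f_x-f_y|\big)+O(1)=\min(f_x,f_y)+\tfrac j2+O(1).$$

Now let $x$ be the favored item. Give weight $1/3$ to steps between $d=0$ and $d=-1$, weight $1/6$ to steps between $d=0$ and $d=1$, and weight zero to all others. The expected cost of the pair is $\min(f_x,f_y)$ plus the total weight, up to $O(1)$.

Within each of the two weighted kinds, steps alternate between requests to $x$ and to $y$. Hence, there are at most $2\min(f_x,f_y)+2$ weighted steps. Alternating requests, starting with $y$, gives $2\min(f_x,f_y)$ steps of weight $1/3$. So both algorithms have worst order cost $\frac53\min(f_x,f_y)+O(1)$ on every pair, which proves (1).

Let $I$ have $n$ requests to each item. For $A$, each request in $\langle(c,b,a)^n\rangle$ has weight $1/3$ in both of its pairs. Thus, $A^\star_W(I)\ge3n+2n-O(1)$.

For $B$, item $a$ is favored over $b$, $b$ over $c$, and $c$ over $a$. A request to $a$ has weight $1/3$ in both of its pairs only if the preceding counts of $(a,b,c)$ have the form $(i,i+1,i)$. By cyclic symmetry, a request can have total weight $2/3$ only if the number of earlier requests is $1$ modulo $3$. This is the case for $n$ requests, and the other $2n$ have total weight at most $1/2$ each. Thus,
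$$B^\star_W(I)\le3n+\tfrac23n+n+O(1)=\tfrac{14}3n+O(1).$$
Letting $n$ grow gives the ratio $15/14$. □

## 7 Open Problems

The algorithms in Theorem 3 give different schedules to different items, whereas the one in Lemma 2 treats all items alike. We do not know whether algorithms of the latter kind can force a loss of $\Omega(\sqrt{\log\ell})$. We have also made no attempt to optimize the constants.

For randomized algorithms whose executions have both properties, Theorem 4 shows that some loss is necessary. It remains open whether that loss is bounded independently of $\ell$.
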